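\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toP}{\xrightarrow{\PP}}
\newcommand{\tod}{\xrightarrow{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Diffusivity Estimation in the Stochastic Meinhardt Model:\\ A Short Proof by It\^o's Product Rule}
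\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altmeyer, Bretschneider, Jan\'ak and Rei{\ss} proved that the diffusivity in an SPDE model for cell repolarisation can be estimated from local measurements with an asymptotically normal error. We give a short proof of their theorem. One application of It\^o's product rule writes the rescaled observed Fisher information as its limit plus a remainder, and the remainder vanishes by dominated convergence. The solution is not split into linear and nonlinear parts, no spatial regularity is used, and no variance is computed. The argument covers all square integrable initial values and reaction terms, and it extends to a growing number of measurements.
\end{abstract}

\section{Introduction}

For a parabolic stochastic partial differential equation (SPDE) driven by white noise, the diffusivity can be recovered in finite time from a small spatial window, even when the reaction term is unknown. Altmeyer, Bretschneider, Jan\'ak and Rei{\ss} \cite{ABJR} used this to calibrate a model for cell repolarisation. In their model an activator $A$ and an inhibitor $I$, collected in $X=(A,I)$, solve
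\begin{equation}\label{eq:model}
\begin{cases}
dA(t)=\big(D_A\Delta A(t)+f_A(X(t,\cdot),\cdot)\big)\,dt+\sigma_A\,dW_A(t),\\
dI(t)=\big(D_I\Delta I(t)+f_I(X(t,\cdot),\cdot)\big)\,dt+\sigma_I\,dW_I(t)
\end{cases}
\end{equation}
on a circle. Their main result \cite[Theorem 2]{ABJR} is a central limit theorem for an estimator of $D_A$ built from local averages of $A$, as the width $\delta$ of the averaging window tends to zero.

The estimator goes back to Altmeyer and Rei{\ss} \cite{AR}. The difficult step in its analysis is to show that the observed Fisher information, a time integral of squared measurements, has a deterministic limit after rescaling. In \cite{ABJR} this is done as in \cite{ACP}, using the splitting technique employed for spectral estimators in \cite{CGH}. The solution is written as a Gaussian process plus a perturbation. The mean of the Gaussian Fisher information is computed from the heat semigroup, and its variance is bounded by Wick's formula. The perturbation is then shown to be twice differentiable, by a bootstrap in Bessel potential spaces, and hence negligible. This is the shortest earlier proof known to us. Later work treats linear equations with many measurements \cite{ATW} and the heat equation with multiplicative noise \cite{JR}, in both cases through rescaled semigroups.

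We replace all of these steps by one identity. Its prototype is the formula
\[
2\lambda\int_0^Tu(t)^2\,dt=\sigma^2T+u(0)^2-u(T)^2+2\sigma\int_0^Tu(t)\,d\beta(t)
\]
for a scalar Ornstein--Uhlenbeck process $du=-\lambda u\,dt+\sigma\,d\beta$, where the constant $\sigma^2T$ is the It\^o correction of $u^2$. For the SPDE we use a quadratic form $\ip{QA}{A}$ in place of $u^2$, with an explicit matrix $Q$ solving a Lyapunov equation. The trace of $Q$, which gives the It\^o correction, \emph{does not depend on $\delta$}, whereas $Q$ \emph{tends to zero strongly}. So only the correction survives. The initial value, the nonlinearity and the random fluctuations all disappear for the same reason.

Expressing a time integral through It\^o's formula and a Poisson equation is a classical device for long time asymptotics \cite{Bhattacharya}. The closest use of it that we know is by Jan\'ak \cite{Janak1,Janak2}, who applies It\^o's formula to quadratic forms of finite-dimensional projections in order to study minimum contrast estimators for linear damped wave equations as $T\to\infty$. Our contribution is the observation that it works at fixed $T$ as $\delta\to0$, directly for the nonlinear equation.

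Section \ref{sec:model} recalls the model, and Section \ref{sec:estimation} states the theorem and an extension. Section \ref{sec:discussion} discusses the scope of the method. The proofs are in Appendix \ref{sec:proofs}, with the main argument in Appendix \ref{sec:mainproof}.

\section{The stochastic Meinhardt model}\label{sec:model}

Fix $T,L>0$, let $\Lambda=\R/(L\Z)$ and $\Delta=\partial^2/\partial x^2$, and write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Lambda)$. In \eqref{eq:model}, $W_A$ and $W_I$ are independent cylindrical Wiener processes on $L^2(\Lambda)$, $D_A,D_I>0$ and $\sigma_A,\sigma_I\ge0$. The reaction terms of \cite{ABJR} are
\[
f_A(y,x)=r_A\frac{(1-a\cos(2\pi x/L))(b_A+y_1^2)}{(\zeta_I+|y_2|)(1+\zeta_Ay_1^2)}-r_Ay_1,\qquad f_I(y,x)=b_Iy_1-r_Iy_2,
\]
for $y\in\R^2$, $x\in\Lambda$, with a constant $a$ and positive constants $r_A,r_I,b_A,b_I,\zeta_A,\zeta_I$. Both are globally Lipschitz in $y$, uniformly in $x$, since the fraction is a product of bounded Lipschitz functions. We abbreviate $F(t)=f_A(X(t,\cdot),\cdot)$.

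All we need to know about the solution is the following standard fact. For completeness it is proved in Appendix \ref{sec:existence}.

\begin{lemma}\label{lem:solution}
For every initial value $X(0)\in L^2(\Lambda;\R^2)$ the system \eqref{eq:model} has a unique mild solution with paths in $L^2([0,T]\times\Lambda;\R^2)$. The processes $A$ and $F$ are predictable and $L^2(\Lambda)$-valued with
\begin{equation}\label{eq:L2}
\int_0^T\big(\norm{A(t)}^2+\norm{F(t)}^2\big)\,dt<\infty\quad\text{almost surely.}
\end{equation}
For each $z\in H^2(\Lambda)$ and $0\le t\le T$, almost surely,
\begin{equation}\label{eq:weak}
\ip{A(t)}{z}=\ip{A(0)}{z}+\int_0^t\big(D_A\ip{A(s)}{\Delta z}+\ip{F(s)}{z}\big)\,ds+\sigma_A\ip{W_A(t)}{z}.
\end{equation}
\end{lemma}

We always take the continuous version of $\ip{A(\cdot)}{z}$ given by \eqref{eq:weak}. The setting of \cite{ABJR} is the special case $X(0)\in C^{2+s}(\Lambda;\R^2)$, $0<s<1/2$.

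\section{Parameter estimation}\label{sec:estimation}

Let $K\in H^2(\R)$ be nonzero with compact support, so that also $K'\neq0$. Put $K_{\delta,x}=\delta^{-1/2}K((\cdot-x)/\delta)$. For small $\delta$ this function is supported in an interval shorter than $L$, and we regard it as an element of $H^2(\Lambda)$. Then
\begin{equation}\label{eq:scaling}
\norm{K_{\delta,x}}=\norm{K}_{L^2(\R)},\qquad \norm{(K_{\delta,x})'}=\delta^{-1}\norm{K'}_{L^2(\R)}.
\end{equation}
The data are the local measurements at $M$ distinct points $x_1,\dots,x_M\in\Lambda$,
\[
A_\delta(t,x_k)=\ip{A(t)}{K_{\delta,x_k}},\qquad A^\Delta_\delta(t,x_k)=\ip{A(t)}{\Delta K_{\delta,x_k}},\qquad 0\le t\le T.
\]
The \emph{augmented MLE} and the \emph{observed Fisher information} of \cite{AR,ABJR} are
\[
\hat D_{A,\delta}=\frac1{\cI_\delta}\sum_{k=1}^M\int_0^TA_\delta^\Delta(t,x_k)\,dA_\delta(t,x_k),\qquad \cI_\delta=\sum_{k=1}^M\int_0^TA_\delta^\Delta(t,x_k)^2\,dt.
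\]
On the event $\{\cI_\delta=0\}$, whose probability will be seen to tend to zero, the estimator may be given any value. Introduce the normalised quantities
\[
\cJ_\delta=\frac{\delta^2}{M}\,\cI_\delta,\qquad G_\delta(t)=\frac{\delta}{\sqrt M}\sum_{k=1}^MA_\delta^\Delta(t,x_k)K_{\delta,x_k}.
\]
Inserting \eqref{eq:weak} with $z=K_{\delta,x_k}$ into the estimator gives, on $\{\cI_\delta>0\}$, the usual error decomposition
\begin{align}
\frac{\sqrt M}{\delta}\big(\hat D_{A,\delta}-D_A\big)&=\frac{\cR_\delta+\sigma_A\cM_\delta}{\cJ_\delta},\label{eq:error}\\
\text{where}\quad\cM_\delta&=\int_0^T\ip{G_\delta(t)}{dW_A(t)}&&\text{(martingale part)},\notag\\
\cR_\delta&=\int_0^T\ip{G_\delta(t)}{F(t)}\,dt&&\text{(nonlinear bias)}.\notag
\end{align}
The next statement is \cite[Theorem 2]{ABJR}, with the smoothness assumption on the initial value removed.

\begin{theorem}\label{thm:main}
Let $X(0)\in L^2(\Lambda;\R^2)$ and $\sigma_A>0$, and let $K\in H^2(\R)$ be nonzero with compact support. Keep $T$, $M$ and $x_1,\dots,x_M$ fixed. As $\delta\to0$, the estimator $\hat D_{A,\delta}$ is consistent and
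\[
\delta^{-1}\big(\hat D_{A,\delta}-D_A\big)\tod N\Big(0,D_A\frac{\Sigma}{MT}\Big),\qquad \Sigma=\frac{2\norm{K}_{L^2(\R)}^2}{\norm{K'}_{L^2(\R)}^2}.
\]
\end{theorem}

\begin{remark}\label{rem:general}
The model enters the proof only through \eqref{eq:L2} and \eqref{eq:weak}. The theorem therefore holds for any predictable $L^2(\Lambda)$-valued processes $A$ and $F$ with these two properties. In particular, $F$ may depend on the past and on any number of hidden components, and neither $F$ nor $A(0)$ needs to have finite moments.
\end{remark}

In \cite[Section 5]{ABJR} the estimator is also simulated with $M=L/(2\delta)$ windows covering the circle. The rate $\delta^{3/2}$ is observed there for the linear equation, but is not reached for the nonlinear one at the simulated resolutions. For linear equations with Dirichlet boundary conditions this rate is proved in \cite{ATW}. A short addition to our proof gives it for the Meinhardt model.

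\begin{corollary}\label{cor:many}
In Theorem \ref{thm:main}, let $M$ and the points $x_k$ depend on $\delta$ in such a way that $K_{\delta,x_1},\dots,K_{\delta,x_M}$ are orthogonal, as is the case for non-overlapping supports. Then
\[
\sqrt M\,\delta^{-1}\big(\hat D_{A,\delta}-D_A\big)\tod N(0,D_A\Sigma/T).
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

The limit of the rescaled Fisher information is an It\^o correction. This explains why it depends neither on the reaction term nor on the initial value, and why no comparison with a Gaussian process is required to find it. Since our proof yields this limit together with Theorem \ref{thm:main}, both confidence intervals of \cite[Section 4]{ABJR} follow by Slutsky's lemma as they do there.

The longer route of \cite{ABJR} provides information beyond the central limit theorem, namely H\"older regularity of the solution and explicit orders for the remainder terms. We neither use nor recover it. Our argument does need an $L^2$-valued solution, so it does not apply as it stands to white noise in higher dimensions.

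\appendix
\section{Proofs}\label{sec:proofs}

Let $(e_j)_{j\ge0}$ be the real trigonometric orthonormal basis of $L^2(\Lambda)$, so that $-\Delta e_j=\lambda_je_j$ with $\lambda_j=(2\pi\lceil j/2\rceil/L)^2$. Let $P_n$ be the orthogonal projection onto the span of $e_0,\dots,e_n$. We write $\norm{\cdot}_{\op}$ for the operator norm on $L^2(\Lambda)$.

We use the standard martingale central limit theorem (cf.\ \cite[Theorem 1.19]{Kutoyants}) in the following form. For predictable $L^2(\Lambda)$-valued processes $H_n$ with square integrable paths and a constant $\gamma\ge0$,
\begin{equation}\label{eq:mclt}
\int_0^T\norm{H_n(t)}^2\,dt\toP\gamma\quad\Longrightarrow\quad\int_0^T\ip{H_n(t)}{dW_A(t)}\tod N(0,\gamma).
\end{equation}
For $\gamma=0$ the conclusion is convergence to zero in probability. To recall the proof, stop both integrals when the first one reaches $\gamma+1$, and call their terminal values $V_n$ and $N_n$. With probability tending to one the stopping changes nothing. The stopped exponential local martingale is bounded, so $\E[\exp(\mathrm i\theta N_n+\theta^2V_n/2)]=1$ for $\theta\in\R$. Bounded convergence allows us to replace $V_n$ by $\gamma$ in the limit, whence $\E[\exp(\mathrm i\theta N_n)]\to\exp(-\theta^2\gamma/2)$.

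\subsection{Existence and weak form of the solution}\label{sec:existence}

\begin{proof}[Proof of Lemma \ref{lem:solution}]
This is the textbook contraction argument, cf.\ \cite[Chapter 7]{DPZ}. Let $S(t)=(e^{tD_A\Delta},e^{tD_I\Delta})$, $f=(f_A,f_I)$ and $W=(\sigma_AW_A,\sigma_IW_I)$. A mild solution is a predictable process with
\[
X(t)=S(t)X(0)+\int_0^tS(t-s)f(X(s,\cdot),\cdot)\,ds+\int_0^tS(t-s)\,dW(s).
\]
The last term has bounded second moments in $L^2(\Lambda;\R^2)$ by It\^o's isometry, because $\sum_j\int_0^Te^{-2D\lambda_js}\,ds<\infty$ for $D>0$. Since $S(t)$ is contractive and $f$ is Lipschitz, the right-hand side is a strict contraction for the norm $\sup_{t\le T}e^{-bt}\E[\norm{X(t)}_{L^2(\Lambda;\R^2)}^2]^{1/2}$ when $b$ is large. Its fixed point satisfies \eqref{eq:L2}. Uniqueness follows from Gronwall's lemma, applied pathwise to the difference of two solutions.

Testing the first component against $e_j$ gives the variation of constants formula for the scalar equation \eqref{eq:weak} with $z=e_j$. Hence \eqref{eq:weak} holds for $P_nz$, and we let $n\to\infty$, using $P_nz\to z$ and $\Delta P_nz\to\Delta z$ in $L^2(\Lambda)$.
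\end{proof}

\subsection{The central limit theorem}\label{sec:mainproof}

Set
\[
c=\frac{\norm{K'}_{L^2(\R)}^2}{2D_A},\qquad\kappa=\sigma_A^2Tc>0.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
For small $\delta$ the supports of the $K_{\delta,x_k}$ are disjoint. By \eqref{eq:scaling} and Proposition \ref{prop:fisher} below,
\begin{equation}\label{eq:G}
\int_0^T\norm{G_\delta(t)}^2\,dt=\norm{K}_{L^2(\R)}^2\,\cJ_\delta\toP\norm{K}_{L^2(\R)}^2\,\kappa,
\end{equation}
so $\cM_\delta\tod N(0,\norm{K}_{L^2(\R)}^2\kappa)$ by \eqref{eq:mclt}. The function $G_\delta(t)$ vanishes outside the union $U_\delta$ of the supports, whose measure tends to zero. The Cauchy--Schwarz inequality, \eqref{eq:G} and \eqref{eq:L2} thus give
\[
\cR_\delta^2\le\int_0^T\norm{G_\delta(t)}^2\,dt\cdot\int_0^T\!\!\int_{U_\delta}F(t,x)^2\,dx\,dt\toP0.
\]
By Slutsky's lemma, \eqref{eq:error} converges in distribution to a centred normal law with variance $\sigma_A^2\norm{K}_{L^2(\R)}^2/\kappa=D_A\Sigma/T$. Dividing by $\sqrt M$ gives the stated limit, which implies consistency.
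\end{proof}

\begin{proposition}\label{prop:fisher}
As $\delta\to0$ we have $\cJ_\delta\toP\kappa$, even if $M$ and the $x_k$ depend on $\delta$.
\end{proposition}

\begin{proof}
For a deterministic bounded operator $Q$ on $L^2(\Lambda)$ define
\[
\rho(Q)=\ip{QA(0)}{A(0)}-\ip{QA(T)}{A(T)}+2\int_0^T\ip{QA(t)}{F(t)\,dt+\sigma_A\,dW_A(t)}.
\]
The map $\rho$ is linear, and
\begin{equation}\label{eq:continuity}
\sup_n\norm{Q_n}_{\op}<\infty\ \text{ and }\ Q_ne_j\to0\text{ for every }j\quad\Longrightarrow\quad\rho(Q_n)\toP0.
\end{equation}
Indeed, such operators satisfy $Q_nv\to0$ for every $v\in L^2(\Lambda)$. So the first two terms tend to zero almost surely, as does $\int_0^T\norm{Q_nA(t)}^2\,dt$ by \eqref{eq:L2} and dominated convergence. The Cauchy--Schwarz inequality then handles the $dt$-integral, and \eqref{eq:mclt} with $\gamma=0$ handles the stochastic integral.

\medskip
\emph{(i) The matrix.} Fix $x\in\Lambda$. Let $z=\delta\Delta K_{\delta,x}$, with coefficients $z_j=\ip{z}{e_j}=-\delta\lambda_j\ip{K_{\delta,x}}{e_j}$, and put
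\[
q_{ij}=\frac{z_iz_j}{D_A(\lambda_i+\lambda_j)},\qquad i,j\ge0.
\]
Here $z_0=\lambda_0=0$, and we read $q_{00}$ as $0$. The inequality $(\lambda_i+\lambda_j)^2\ge4\lambda_i\lambda_j$, Parseval's identity and \eqref{eq:scaling} show
\[
q_{ij}^2\le q_{ii}q_{jj},\qquad q_{jj}=\frac{\delta^2\lambda_j}{2D_A}\ip{K_{\delta,x}}{e_j}^2,\qquad\sum_{j\ge0}q_{jj}=\frac{\delta^2\norm{(K_{\delta,x})'}^2}{2D_A}=c.
\]
Hence $\sum_iq_{ij}^2\le c\,q_{jj}$ and $\sum_{i,j}q_{ij}^2\le c^2$. So $(q_{ij})$ is the matrix of a symmetric operator $Q=Q_{\delta,x}$ with
\begin{equation}\label{eq:bounds}
\norm{Q}_{\op}\le c,\qquad\norm{Qe_j}^2\le\delta^2\,\frac{c\,\lambda_j\norm{K}_{L^2(\R)}^2}{2D_A}.
\end{equation}

\emph{(ii) The identity.} By \eqref{eq:weak}, the Fourier coefficients $u_j=\ip{A}{e_j}$ satisfy $du_j=-D_A\lambda_ju_j\,dt+dy_j$, where $dy_j=\ip{e_j}{F\,dt+\sigma_A\,dW_A}$. It\^o's product rule reads
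\[
D_A(\lambda_i+\lambda_j)u_iu_j\,dt=\sigma_A^2\mathbf 1_{\{i=j\}}\,dt-d(u_iu_j)+u_i\,dy_j+u_j\,dy_i.
\]
Multiply by $q_{ij}$, sum over $i,j\le n$ and integrate over $[0,T]$. This gives
\[
\int_0^T\ip{A(t)}{P_nz}^2\,dt=\sigma_A^2T\sum_{j\le n}q_{jj}+\rho(P_nQP_n).
\]
Let $n\to\infty$, using $P_nz\to z$ and \eqref{eq:L2} on the left, and \eqref{eq:continuity} for $P_nQP_n-Q$ on the right. We obtain, almost surely,
\begin{equation}\label{eq:identity}
\delta^2\int_0^TA_\delta^\Delta(t,x)^2\,dt=\kappa+\rho(Q_{\delta,x}).
\end{equation}

\emph{(iii) The limit.} Averaging \eqref{eq:identity} over $x_1,\dots,x_M$ yields $\cJ_\delta=\kappa+\rho(\bar Q_\delta)$ with $\bar Q_\delta=M^{-1}\sum_kQ_{\delta,x_k}$. By the triangle inequality $\bar Q_\delta$ also obeys \eqref{eq:bounds}. Therefore \eqref{eq:continuity} applies along every sequence $\delta\to0$, and $\rho(\bar Q_\delta)\toP0$.
\end{proof}

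This completes the proof of Theorem \ref{thm:main}.

\subsection{A growing number of measurements}

\begin{proof}[Proof of Corollary \ref{cor:many}]
Orthogonality is enough for \eqref{eq:G}, so only the convergence $\cR_\delta\toP0$ needs a new argument. In the Hilbert space $\cH=L^2([0,T]\times\Lambda)$ we have $\cR_\delta=\ip{G_\delta}{F}_{\cH}$, and $\norm{G_\delta}_{\cH}$ is bounded in probability by \eqref{eq:G}.

Consider first $h(s,x)=\mathbf 1_{[0,t]}(s)v(x)$ with deterministic $t\le T$ and $v\in L^2(\Lambda)$. Then
\[
\ip{G_\delta}{h}_{\cH}=\frac{\delta}{\sqrt M}\int_0^t\ip{A(s)}{\Delta w_\delta}\,ds,\qquad w_\delta=\sum_{k=1}^M\ip{v}{K_{\delta,x_k}}K_{\delta,x_k}.
\]
Bessel's inequality gives $\norm{w_\delta}\le\norm{K}_{L^2(\R)}^2\norm{v}$. The last integral is therefore bounded in probability, because every other term in \eqref{eq:weak} with $z=w_\delta$ is. Hence $\ip{G_\delta}{h}_{\cH}\toP0$.

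The linear span of such $h$ is dense in $\cH$, so it contains an orthonormal basis $(h_l)_{l\ge1}$. With $F_l=\ip{F}{h_l}_{\cH}$ we have, for every $n$,
\[
|\cR_\delta|\le\sum_{l\le n}|F_l|\,|\ip{G_\delta}{h_l}_{\cH}|+\norm{G_\delta}_{\cH}\Big(\sum_{l>n}F_l^2\Big)^{1/2}.
\]
For fixed $n$ the first sum tends to zero in probability as $\delta\to0$. The last factor does not depend on $\delta$ and tends to zero almost surely as $n\to\infty$, by \eqref{eq:L2}. Thus $\cR_\delta\toP0$, and Slutsky's lemma applies to \eqref{eq:error} as before.
\end{proof}

\end{document}
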